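# HOW PATIENT CAN PRIM BE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bump hunting method PRIM shrinks a box by repeatedly peeling off a fraction $\alpha$ of the observations. Existing large sample theory needs strips of more than $n^{2/3}$ observations, while strips used in practice may hold only a few. We ask what peeling estimates when strips are thin, in any fixed dimension. For light-tailed responses it obeys the population rule as long as $n\alpha/\log n\to\infty$, and this condition is sharp. If $n\alpha\sim c\log n$, it obeys a different deterministic rule, in which the average over a facet is replaced by an entropic value-at-risk. If $n\alpha=o(\log n)$ and the noise is additive with a normal-like tail, peeling estimates the bounding boxes of the regression level sets. It then retains the global maximum, which the population rule can lose even for a strictly concave regression function. We also find the sharp threshold for $\alpha$ under moment assumptions.

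*AMS subject classifications.* Primary 62G20; secondary 60F10, 62G32.

*Key words and phrases.* Bump hunting, Erdős–Rényi law, entropic value-at-risk, level sets, peeling+jittering.

## 1 Introduction

The Patient Rule Induction Method of Friedman and Fisher (1999) looks for a box on which a response is large. At each step it compares thin strips along the $2d$ facets of the current box and discards the strip with the smallest average. The method is called patient because each strip holds only a small fraction $\alpha$ of the data in the box.

Polonik and Wang (2010) gave a large sample theory for PRIM. They showed that peeling, followed by a local search called jittering, approaches a class of boxes described by averages over facets. Their Theorem 5.2 gives a rate of convergence and lets $d$ grow. For fixed $d$ and a response with $\gamma\ge2$ moments, it requires

$$\big(\tfrac{\log n}{n}\big)^{\min(\frac13,\frac{\gamma-1}{\gamma+3})}=o(\alpha). \tag{1.1}$$

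Their simulations, on the other hand, use $\alpha=0.01$ and $n\le200$, so that one or two observations are peeled at a time. What does PRIM estimate when it is this patient? One might expect it to drown in noise. Instead, for light tails, it changes its target. In this paper we

- find how small $\alpha$ may be if peeling and jittering are to keep their usual target,
- identify the targets that take over below this threshold, and
- show that extreme patience can either ruin the method or repair one of its shortcomings, depending on the noise.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The vector $X$ has distribution $F$, with a continuous positive density $f$ on $[0,1]^d$. Write $P_x$ for the law of $Y$ given $X=x$, and $m(x)$ for its mean. The dimension $d$ and the final support $\beta_0\in(0,1)$ are fixed, and $\alpha=\alpha_n\to0$. Our results have the following form.

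*In the limit, peeling moves only those facets of the current box whose index is smallest, where the index is given by this table.*

| Strip size $n\alpha$ | Response | Index of a facet |
|---|---|---|
| $\gtrsim n^{1/\gamma}$ | $\gamma>1$ moments | average of $m$ |
| $\gg\log n$ | an exponential moment | average of $m$ |
| $\sim c\log n$ | all exponential moments | entropic value-at-risk of $Y$ |
| $\to\infty$ and $o(\log n)$ | additive noise, exponential tail of rate $\theta$ | average of $e^{\theta m}$ |
| $o(\log n)$ | additive noise, e.g. normal or bounded | maximum of $m$ |
| $o(\log n)$ | normal with standard deviation $\sigma(x)$ | maximum of $\sigma$ |

The thresholds in the first two rows are sharp. The fifth row bears on a central observation of Polonik and Wang, namely that PRIM is motivated by the level sets $C(\lambda)=\{m>\lambda\}$ but does not in general estimate them. We show that extremely patient peeling does estimate the smallest boxes containing them.

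The reason for the change of target is that a strip which survives a comparison is not redrawn. A facet advances until it meets a strip with an unusually large average, and then it waits. Its resistance is therefore set by the largest of about $1/\alpha$ strip averages. For $d\ge2$ there is a complication: every peel alters the strips that the other facets will meet. A union bound over all boxes is too crude to handle this, and Proposition 4.1 is designed to avoid it.

Several ingredients have a history. Maxima of averages of $c\log n$ terms are the subject of the law of Erdős and Rényi (1970). The entropic value-at-risk is due to Ahmadi-Javid (2012), and the tail condition behind the fifth row is that of Gnedenko (1943). When single observations are peeled, our result is related to the work of Chen, Huang and Huang (1996), who locate the maximum of $m$ from the largest responses. Li, Fan and Hong (2023) analyze a greedy selection procedure through a running extreme that acts as a barrier. Cattaneo, Klusowski and Tian (2022) show that small cells can spoil regression trees. Díaz-Pachón, Dazard and Rao (2014) study PRIM for normal inputs. We know of no earlier limit theory for the peeling path with thin strips.

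Section 2 fixes the algorithm, and Section 3 describes the limiting paths. The convergence results are stated and proved in Section 4. Section 5 contains three estimates for sums of independent variables.

## 2 The algorithm

Let $\mathcal B$ be the class of closed boxes $B=\bigotimes_j[a_{j1},a_{j2}]\subset[0,1]^d$ with nonempty interior. The letters $\varphi,\psi,\chi$ denote facet labels $(j,1)$ or $(j,2)$. We write $a_\varphi(B)$ for the position of a facet, and put $\rho_\infty(B,B')=\max_\varphi|a_\varphi(B)-a_\varphi(B')|$. The *cross-section* of $B$ at a facet $(j,\cdot)$ is its projection on the coordinates other than $j$.

**Peeling.** The first box is $[0,1]^d$. Observations in the interior of the current box are called *remaining*. If $N$ observations remain, the *strip size* is $k=\lceil\alpha N\rceil$, and the *$\varphi$-strip* consists of the $k$ remaining observations closest to facet $\varphi$. The strip with the smallest average response is removed by moving its facet to its innermost member. Ties may be broken by any rule that uses only the strips seen so far and independent randomization. Peeling stops once $N\le n\beta_0$.

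The strip size never increases, and it is at most $k_0=\lceil n\alpha\rceil$. For $0\le t\le1-\beta_0$, let $\widehat B(t)$ be the first box with at most $n(1-t)$ remaining observations. The outcome of peeling is $\widehat B=\widehat B(1-\beta_0)$.

**Jittering.** This step is due to Polonik and Wang (2010). A move removes the strip at one facet, and then pushes another facet outward until equally many observations have been gained. Starting from $\widehat B$, moves that strictly increase the average are made, in any order, until none is left. We call the outcome $\widehat B_J$.

## 3 Peeling paths

**Indices.** Let $Q_\varphi(B)$ be the probability measure on facet $\varphi$ of $B$ with density proportional to $f$. It is a point mass if $d=1$, and it depends weakly continuously on $B$. The law of the response on the facet is

$$L_\varphi(B)=\int P_x\,dQ_\varphi(B)(x).$$

For a law $L$ and $r>0$, the entropic value-at-risk is

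$$e_r(L)=\inf_{\theta>0}\frac1\theta\Big(\log\int e^{\theta y}\,dL(y)+r\Big).$$

An *index* is a family $J=(J_\varphi)$ of continuous functions on $\mathcal B$. With $m$ and $g$ continuous, we shall meet

$$A_\varphi(B)=\int m\,dQ_\varphi(B),\qquad V^c_\varphi(B)=e_{1/(cF(B))}\big(L_\varphi(B)\big),$$

$$S^\theta_\varphi(B)=\frac1\theta\log\int e^{\theta m}\,dQ_\varphi(B),\qquad M^g_\varphi(B)=\max\{g(x):x\text{ in facet }\varphi\text{ of }B\}.$$

The continuity of $V^c$ is checked in the proof of Theorem 4.2.

**Definition 3.1** *A $J$-path is a decreasing family of boxes $B(t)$, $0\le t\le1-\beta_0$, with $F(B(t))=1-t$, such that for each $\varphi$ the position $a_\varphi(B(t))$ is constant on every time interval on which*

$$J_\varphi(B(t))>\min_\psi J_\psi(B(t)).$$

Paths are Lipschitz. Indeed, if $B'\subset B$ and $F(B')\ge\beta_0/2$, consider the slab between the two positions of a facet $\varphi$, with the cross-section of $B'$. Its $F$-measure is at least

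$$c_0\,|a_\varphi(B)-a_\varphi(B')|,\qquad c_0=\frac{\beta_0\min f}{2\max f}. \tag{3.1}$$

The $A$-paths express the population rule, which peels where the boundary average is smallest. In the present setting, the class of limits of jittering in Polonik and Wang (2010) is

$$\mathcal N_{\ell oc}(\beta_0)=\big\{B:\ F(B)=\beta_0,\ A_\varphi(B)=\min_\psi A_\psi(B)\text{ whenever }0<a_\varphi(B)<1\big\}.$$

Like this class, the class of $J$-paths may have more than one member.

**Level sets.** For $\lambda<\max m$, let $H(\lambda)$ and $\overline H(\lambda)$ be the smallest closed boxes containing $\{m>\lambda\}$ and $\{m\ge\lambda\}$. By monotonicity they coincide for all but countably many $\lambda$. The next lemma is a continuous relative of the fact that deleting vertices of minimum degree uncovers the cores of a graph (Matula and Beck, 1983).

**Lemma 3.1** *Let $B(\cdot)$ be an $M^m$-path. For all $t$ and all $\lambda<\max m$, either $B(t)\supset H(\lambda)$ or $B(t)\subset\overline H(\lambda)$. Consequently:*

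*(a) If $H(\lambda)=\overline H(\lambda)$ and $F(H(\lambda))=1-t$, then $B(t)=H(\lambda)$.*

*(b) If $m$ has a unique maximizer, then some neighborhood of it in $[0,1]^d$ lies in every box of every $M^m$-path.*

**Proof.** Suppose that $B(t)\not\supset H(\lambda)$. Let $s<t$ be the last time at which $B(s)\supset H(\lambda)$. Some facet $\varphi$ has $a_\varphi(B(s))=a_\varphi(H(\lambda))$ and moves in every right neighborhood of $s$. This facet of $B(s)$ meets the closure of $\{m>\lambda\}$, so its index is at least $\lambda$. By Definition 3.1 and continuity, its index is also the smallest one. Hence every facet of $B(s)$ meets $\{m\ge\lambda\}$, and $B(t)\subset B(s)\subset\overline H(\lambda)$.

Part (a) follows because nested boxes of equal positive measure coincide. For (b), take $\lambda$ so close to $\max m$ that $F(\overline H(\lambda))<\beta_0$. $\square$

**The one-dimensional case.** If $P_x=N(m(x),\sigma^2(x))$, then the index $V^c$ of an endpoint $x$ at time $t$ is

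$$g_t(x)=m(x)+\sigma(x)\sqrt{\frac{2}{c(1-t)}}. \tag{3.2}$$

Thus variance is rewarded along with the mean.

If every $g_t$ is strictly unimodal, the $V^c$-path is unique. To see this, let two paths be at $[a,b]$ and $[a',b']$ at time $t$, with $a<a'$ and hence $b<b'$. Unimodality gives $g_t(b)>g_t(a)$ or $g_t(a')>g_t(b')$. Near time $t$, therefore, the first path moves only its left end or the second only its right end. So $F([0,a'])-F([0,a])$, which starts at zero, cannot increase while it is positive.

**The multidimensional case.** For $d\ge2$, the population rule can lose the maximum of a strictly concave function. Let $X$ be uniform on $[0,1]^2$, let $x^*=(\frac14,\frac14)$, and put

$$m(x)=2-(x_2-2x_1)^+-\tfrac1{100}\|x-x^*\|^2. \tag{3.3}$$

The maximizer is $x^*$. Consider the box $[a,1]\times[0,1]$ with $a\le\frac13$. The average of $(x_2-2x_1)^+$ is $(1-2a)^2/2$ on the left facet, $(1-2a)^2/(4(1-a))$ on the top facet, and zero on the other two. The first value exceeds the others by at least $1/72$, while the quadratic term varies by only $9/800$.

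So the left facet has strictly the smallest boundary average, and every $A$-path equals $[t,1]\times[0,1]$ for $t\le\frac13$. It discards $x^*$ if $\beta_0<\frac34$. By Lemma 3.1, no $M^m$-path does.

## 4 Convergence results

We say that *peeling follows $J$* if

$$\inf_{J\text{-paths }B(\cdot)}\ \sup_t\ \rho_\infty\big(\widehat B(t),B(t)\big)\to0\quad\text{in probability.}$$

This includes the assertion that a $J$-path exists. We write $F_n$ for the empirical distribution of the $X_i$.

**Assumptions.** The first assumption is in force throughout.

**(A1)** The functions $f$ and $m$ are continuous on $[0,1]^d$, $f>0$, and $\alpha\to0$.

**(A2)** One of the following holds:

(i) $\sup_x\int e^{\theta|y|}dP_x<\infty$ for some $\theta>0$, and $n\alpha/\log n\to\infty$;

(ii) $\sup_x\int|y|^\gamma dP_x<\infty$ for some $\gamma>1$, and $\liminf n\alpha/n^{1/\gamma}>0$.

**(A3)** The map $x\mapsto P_x$ is weakly continuous, and $\sup_x\int e^{\theta|y|}dP_x<\infty$ for all $\theta>0$.

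**(A4)** $Y=m(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has *tail rate* $\theta\in(0,\infty]$. This means that

$$\lim_{u\to\infty}\frac{P(\varepsilon>u+\delta)}{P(\varepsilon>u)}=e^{-\theta\delta}\quad\text{for all }\delta>0.$$

Noise that is bounded above is assigned tail rate $\infty$.

**Discussion of the assumptions.** No shape or margin condition is placed on $m$. Assumption (A3) covers normal, binary and Poisson regression with continuous parameters. Laplace, logistic and centered gamma noise have finite tail rates, and normal noise has tail rate $\infty$. The latter property is Gnedenko's condition for the sample maximum to be within $o_P(1)$ of a sequence of constants.

We first reduce convergence to a local statement. For $B^\circ\in\mathcal B$ and $\eta>0$, call a peeling step *near* if its current box satisfies $\rho_\infty(B,B^\circ)<\eta$. Facets move monotonically, so the near steps are consecutive. Let $R(\varphi,B^\circ,\eta)$ be the number of observations removed at facet $\varphi$ in near steps.

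**Lemma 4.1** *Let $J$ be an index. Suppose that whenever $J_\varphi(B^\circ)>J_\psi(B^\circ)$, there is an $\eta>0$ with $R(\varphi,B^\circ,\eta)=o_P(n)$. Then peeling follows $J$.*

**Proof.** Countably many of these $\eta$-neighborhoods cover each open set $\{J_\varphi>J_\psi\}$. Every subsequence has a further subsequence along which, almost surely, all the corresponding ratios $R/n$ tend to zero and $F_n\to F$ uniformly over boxes. Fix such an outcome.

Then $F(\widehat B(t))\to1-t$ uniformly in $t$. By (3.1) and the Arzelà–Ascoli argument, the sequence $\widehat B(\cdot)$ is relatively compact for uniform convergence. It suffices to show that each limit point $B(\cdot)$ is a $J$-path.

Let $J_\varphi(B(t))>J_\psi(B(t))$. Then $B(t)$ lies in one of the chosen neighborhoods. So does $\widehat B(s)$, for large $n$ and all $s$ in a fixed interval around $t$. During this interval $o(n)$ observations are removed at $\varphi$. They include all observations inside the slab considered in (3.1), so the displacement of $\varphi$ tends to zero. Thus $a_\varphi(B(\cdot))$ is constant near $t$. $\square$

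### 4.1 Performance with wide strips

**Theorem 4.1** *Under* **(A2)***, peeling follows $A$, and*

$$\inf_{B\in\mathcal N_{\ell oc}(\beta_0)}\rho_\infty(\widehat B_J,B)\to0\quad\text{in probability.}$$

**Remark.** This asserts consistency only, not the rate obtained under (1.1). In exchange, the strip size for normal responses drops from more than $n^{2/3}$ to anything of larger order than $\log n$. For bounded conditional variance it drops from more than $n^{4/5}$ to $n^{1/2}$.

**Proof.** Apply Proposition 5.1 with $C=3/c_0$. With probability tending to one, the following holds for all $B$ with $F(B)\ge\beta_0/2$: every slab in the cube that has width $C\alpha$ and a cross-section of $B$ contains more than $k_0$ observations. The observations removed or gained at a facet therefore fill a slab of width at most $C\alpha$, and there are at least $n\alpha\beta_0/2$ of them. By Proposition 5.1 and uniform continuity, their average is $A_\varphi(B)+o_P(1)$, uniformly in $B$ and $\varphi$.

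If $A_\varphi(B^\circ)>A_\psi(B^\circ)$ and $\eta$ is small, it follows that $P(R=0)\to1$. Lemma 4.1 gives the first claim.

When jittering stops, no move improves the average. Hence $A_\varphi(\widehat B_J)\le\min_\psi A_\psi(\widehat B_J)+o_P(1)$ for every facet with $C\alpha<a_\varphi(\widehat B_J)<1-C\alpha$. Also $F(\widehat B_J)\to\beta_0$ in probability. Compactness gives the second claim. $\square$

### 4.2 Comparing two facets

The next proposition is the core of the paper. It reduces the behavior of the algorithm to tail probabilities of independent sums.

Fix $B^\circ\in\mathcal B$, and put $C_0=2d\max f+1$. Take $\eta$ so small that $C_0\eta<F(B^\circ)/2$ and all sides of $B^\circ$ exceed $5\eta$. For a facet $\chi$, write $x=(\xi,z)$, where $\xi$ is the coordinate normal to $\chi$. Starting from the cross-section of $B^\circ$ at $\chi$, obtain $D^+_\chi$ by pushing all sides outward by $\eta$ (within the cube), and $D^-_\chi$ by pushing them inward by $2\eta$. Put

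$$\Delta_\chi=\{\xi\in[0,1]:|\xi-a_\chi(B^\circ)|\le2\eta\},\qquad f^\pm_\chi(\xi)=\int_{D^\pm_\chi}f(\xi,z)\,dz,\qquad\kappa=\max_\chi\sup_\xi\frac{f^+_\chi(\xi)}{f^-_\chi(\xi)}.$$

Then $\kappa\to1$ as $\eta\to0$. For $d=1$ we take $f^\pm_\chi=f$. The relevant strip sizes are

$$K_n=\big\{\lceil\alpha N\rceil:\ 1\le N\le n,\ |N/n-F(B^\circ)|\le C_0\eta\big\}.$$

Finally, let $p^+_\chi(k,u)$ and $p^-_\chi(k,u)$ be the supremum and the infimum of

$$P(Z_1+\dots+Z_k>ku)$$

over independent $Z_i\sim L_\chi(B_i)$ with $\rho_\infty(B_i,B^\circ)\le2\eta$.

**Proposition 4.1** *Let $n\alpha=O(\log n)$ and $\varphi\ne\psi$. Suppose that there are levels $u_k=u_{n,k}$ such that*

$$\sum_{k\in K_n}k\,\kappa^k\Big(n\,p^+_\psi(k,u_k)+\frac1{n\,p^-_\varphi(k,u_k)}\Big)\to0. \tag{4.1}$$

*Then $R(\varphi,B^\circ,\eta)=o_P(n)$.*

**Proof.** Put $h=n^{-2/3}$, and take $n$ so large that $h<\eta$. Let $\Omega_n$ be the event on which the following hold.

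(i) $|F_n-F|\le\eta$ on all open boxes.

(ii) Each slab $(\xi,\xi+h)\times D^-_\chi$ in the cube contains more than $2dk_0$ observations. Moreover, in each coordinate, at most $C_1n^{1/3}$ observations fall in any interval of length $h$.

(iii) In each plane spanned by two coordinates, each square of the grid of mesh $1/\lceil\sqrt n\rceil$ contains the projections of at most $\log n$ observations.

For a suitable $C_1$ we have $P(\Omega_n)\to1$, by the Glivenko–Cantelli theorem and binomial tail bounds. On $\Omega_n$, every near step has its strip size in $K_n$, and each of its strips lies within $h$ of the corresponding facet.

*Step 1: the $\psi$-strip is never high.* In this step we drop the subscript $\psi$. Call a set of $k$ observations in $\Delta\times D^+$, with coordinates $\xi_1<\dots<\xi_k$, a *run* if no other observation lies in $(\xi_1,\xi_k)\times D^-$. On $\Omega_n$, the $\psi$-strip of every near step is a run. The expected number of runs of size $k$ with average above $u_k$ is at most

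$$p^+(k,u_k)\,\frac{n!}{(n-k)!}\int_{\xi_1<\dots<\xi_k\text{ in }\Delta}\ \prod_{i=1}^kf^+(\xi_i)\,\Big(1-\int_{\xi_1}^{\xi_k}f^-\Big)^{n-k}d\xi_1\cdots d\xi_k.$$

Replace $f^+$ by $f^-$, at the cost of a factor $\kappa^k$. The expression multiplying $p^+$ then becomes the expected number of sets of $k$ consecutive observations in $\Delta\times D^-$, which is at most $n$.

Let $\Omega_n'$ be the event that, for every $k\in K_n$, no run of size $k$ has average above $u_k$. By (4.1), $P(\Omega'_n)\to1$.

*Step 2: revealing the sample.* A *query at $\chi$* reveals the unrevealed observation that is outermost in the direction of $\chi$. The *core* is the box whose facet $\chi$, for each $\chi$, is at the coordinate of the last observation revealed at $\chi$. Initially it is the cube.

By induction on the queries, given everything revealed so far, the unrevealed observations are independent, each with the law of $(X,Y)$ given that $X$ is in the core. This property of shrinking regions is also the basis of the inference method of Cheng, Spector and Janson (2025).

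The *queue* of $\chi$ consists of the remaining observations that were revealed at $\chi$. At the start of a step with strip size $k$, go through the facets, $\varphi$ first, and query at each until its queue has at least $k$ members. These members are further out than all unrevealed observations. So all strips consist of revealed observations, and the algorithm can be run on the revealed data alone.

A peel never moves a facet beyond the innermost member of its queue, so the core stays inside the current box. No queue has more than $k_0$ members, so at most $2dk_0$ remaining observations are revealed at any moment. By (ii), this gives:

(∗) On $\Omega_n$, before and after the queries of a near step, each facet of the core is within $h$ of the same facet of the current box. In particular, each queue lies within $h$ of its facet.

*Step 3: trials.* Call a near step with strip size $k\in K_n$ a *trial* if, before its queries,

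- the queue of $\varphi$ is empty,
- no revealed remaining observation is within $h$ of $\varphi$, and
- the cross-section of the core at $\varphi$ lies between $D^-_\varphi$ and $D^+_\varphi$.

Whether a step is a trial is determined by what has been revealed before it. A trial begins with $k$ queries at $\varphi$, which yield observations $(\xi_i,z_i,Y_i)$. Call it a *success* if some $\xi_i\notin\Delta_\varphi$, or if all $z_i\in D^-_\varphi$ and the average of the $Y_i$ exceeds $u_k$.

Given the past and the $\xi_i$, the pairs $(z_i,Y_i)$ are independent, and $z_i$ has density proportional to $f(\xi_i,\cdot)$ on the cross-section of the core. A trial therefore succeeds with conditional probability at least $\kappa^{-k}p^-_\varphi(k,u_k)$. Let $T_k$ count the trials of size $k$ that are not preceded by a success of size $k$. Then

$$E\,T_k\le\kappa^k/p^-_\varphi(k,u_k). \tag{4.2}$$

From now on we work on $\Omega_n\cap\Omega'_n$. By (∗), the $k$ observations of a trial lie within $h$ of $\varphi$. So they form the $\varphi$-strip, and all $\xi_i\in\Delta_\varphi$. After a success they also have $z_i\in D_\varphi^-$. They are then more than $h$ away from all other facets in every near step, and belong to no other strip. By Step 1, their average exceeds that of the $\psi$-strip.

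Hence they stay in place, and in the queue of $\varphi$, for as long as the steps are near and have size $k$. In particular, $T_k$ is the total number of trials of size $k$.

*Step 4: most peels at $\varphi$ are followed by a trial.* Call an observation a *corner observation* if, in some near step, it is remaining and lies within $h$ of both $\varphi$ and another facet $\chi$. Such a $\chi$ cannot be opposite to $\varphi$. The pair $(a_\varphi,a_\chi)$ moves monotonically, so it visits at most $2\lceil\sqrt n\rceil$ grid squares. A corner observation projects into one of these squares or a neighboring one. By (iii), there are $O(\sqrt n\log n)$ corner observations.

Consider the peels at $\varphi$ in near steps. Set aside the at most $k_0+1$ of them after which the strip size changes or no near step follows. By (∗), each of the others is followed by a trial of the same size, unless it leaves a revealed remaining observation within $h$ of $\varphi$. That can happen in three ways.

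1. The observation belongs to another queue. It is then a corner observation. Each peel moves $\varphi$ to the coordinate of a new sample point, so by (ii) a corner observation accounts for at most $C_1n^{1/3}$ such peels.

2. It belongs to the queue of $\varphi$, and the removed strip contained a member of another queue. Then the peel removed a corner observation.

3. The removed strip was a proper subset of the queue of $\varphi$. Consider the excess $(\text{queue length}-\text{strip size})^+$. It grows only when the strip size drops, and so by at most $k_0$ in total. Each peel of this kind reduces it. Hence there are at most $k_0$ such peels.

Altogether,

$$R\le\sum_{k\in K_n}k\,T_k+O(k_0\,n^{5/6}\log n)\qquad\text{on }\Omega_n\cap\Omega_n'.$$

By (4.1) and (4.2), the sum has expectation $o(n)$. $\square$

### 4.3 Performance with strips of logarithmic size

**Theorem 4.2** *Suppose that* **(A3)** *holds and that $n\alpha/\log n\to c\in(0,\infty)$. Then peeling follows $V^c$.*

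**Proof.** By (A3), the law $L_\varphi(B)$ is weakly continuous in $B$. By uniform integrability, so is $\Lambda_\varphi(\theta,B)=\log\int e^{\theta y}\,dL_\varphi(B)$. Put $r(B)=1/(cF(B))$.

We first check that $V^c$ is an index. As an infimum of continuous functions, $V^c_\varphi$ is upper semicontinuous. Let $u<V_\varphi^c(B^\circ)$. Lemma 5.1 and Chernoff's bound give an $r'<r(B^\circ)$ such that $\theta u-\Lambda_\varphi(\theta,B)\le r'$ for all $\theta>0$ and all $B$ close to $B^\circ$. Since also $r(B)>r'$ for such $B$, we get $V^c_\varphi(B)\ge u$. This proves continuity.

Now let $V^c_\psi(B^\circ)<u<V^c_\varphi(B^\circ)$, and write $r=r(B^\circ)$. Some $\theta>0$ satisfies $\theta u-\Lambda_\psi(\theta,B^\circ)>r$. Apply Chernoff's bound at $\psi$ and Lemma 5.1 at $\varphi$. They give a $\delta>0$ such that, for all small $\eta$ and all large $k$,

$$p^+_\psi(k,u)\le e^{-k(r+3\delta)},\qquad p^-_\varphi(k,u)\ge e^{-k(r-3\delta)}.$$

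Take $\eta$ so small that $\kappa\le e^\delta$ and that, for large $n$, we have $|k^{-1}\log n-r|\le\delta$ for all $k\in K_n$. With $u_k=u$, the sum in (4.1) is at most $2\sum_{k\in K_n}ke^{-\delta k}$. This tends to zero, because $\min K_n\to\infty$. Proposition 4.1 and Lemma 4.1 complete the proof. $\square$

### 4.4 Performance with very thin strips

**Theorem 4.3** *Let $n\alpha=o(\log n)$.*

*(a) If* **(A4)** *holds with $\theta=\infty$, then peeling follows $M^m$.*

*(b) If* **(A4)** *holds with $\theta<\infty$, and $n\alpha\to\infty$, then peeling follows $S^\theta$.*

*(c) If $P_x=N(m(x),\sigma^2(x))$ with $\sigma$ continuous and positive, then peeling follows $M^\sigma$.*

Together with Lemma 3.1, this gives the following.

**Corollary 4.1** *Assume the setting of part (a).*

*(i) If $H(\lambda)=\overline H(\lambda)$ and $F(H(\lambda))=\beta_0$, then $\rho_\infty(\widehat B,H(\lambda))\to0$ in probability.*

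*(ii) If $m$ has a unique maximizer $x^*$, and $x^*$ is an interior point of the cube, then $P(x^*\in\widehat B)\to1$.*

**Remarks.** (i) The corollary allows any number of local maxima. In example (3.3), with standard normal noise and $\beta_0<3/4$, the probability $P(x^*\in\widehat B)$ tends to zero if $n\alpha\gg\log n$ and to one if $n\alpha\ll\log n$.

(ii) In part (b), peeling obeys the population rule for the regression function $e^{\theta m}$.

(iii) Part (c) shows the price of extreme patience. If the noise level is not constant, Lemma 3.1 applies to $\sigma$, whatever $m$ may be.

(iv) We obtain no rates. The mechanism rests on extreme values, so convergence should be expected to be slow.

**Proof of Theorem 4.3.** In each case, let $\varphi$ have a larger index than $\psi$ at $B^\circ$. By Lemma 4.1 and Proposition 4.1, it suffices to verify (4.1) for some small $\eta$. Note that $k_0=o(\log n)$.

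For (a) and (b), write $G_k(s)=P(\varepsilon_1+\dots+\varepsilon_k>s)$. If $\varepsilon$ is unbounded above, put

$$s_k=\inf\{s:G_k(s)\le1/n\}.$$

Then $G_k(s_k)\le1/n<G_k(s)$ for all $s<s_k$. For each fixed $U$ we have $G_k(kU)\ge G_1(U)^{k}=n^{-o(1)}$. Hence $s_k/k\to\infty$, uniformly in $k\le k_0$.

(a) We claim that for all $\delta,C>0$, all large $n$ and all $k\le k_0$,

$$nG_k(s_k+k\delta)\le e^{-Ck},\qquad nG_k(s_k-k\delta)\ge e^{Ck}. \tag{4.3}$$

For unbounded noise this is Lemma 5.2(a); for the second inequality, compare $s_k-k\delta$ with $s_k-k\delta/2$. If $\varepsilon$ has a finite essential supremum $b$, take $s_k=kb$ instead. The first probability then vanishes, and the second is at least $G_1(b-\delta)^k=n^{-o(1)}$.

Choose $v$ and $\delta>0$ with $M^m_\psi(B^\circ)<v-\delta$ and $v+\delta<M^m_\varphi(B^\circ)$. For small $\eta$ there is a $q\in(0,1]$ such that every $B$ within $2\eta$ of $B^\circ$ has $m\le v-\delta$ on facet $\psi$, and $Q_\varphi(B)(m>v+\delta)\ge q$. With $u_k=v+s_k/k$, we obtain

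$$p^+_\psi(k,u_k)\le G_k(s_k+k\delta),\qquad p^-_\varphi(k,u_k)\ge q^kG_k(s_k-k\delta).$$

By (4.3), the upper limit of the sum in (4.1) is at most $2\sum_{k\ge1}k(\kappa e^{-C}/q)^k$. Let $C\to\infty$.

(b) Here $\min K_n\to\infty$. Apply Lemma 5.2(b), comparing with $s_k$ and with $s_k-1$. This gives $nG_k(s_k+kw)=e^{-\theta kw+o(k)}$, uniformly for $k\in K_n$ and bounded $w$.

Put $u_k=v+s_k/k$, and let $Z_i\sim L_\chi(B_i)$ be independent. Conditioning on their input variables yields

$$n\,P(Z_1+\dots+Z_k>ku_k)=\exp\Big(\theta\sum_{i=1}^k\big(S^\theta_\chi(B_i)-v\big)+o(k)\Big).$$

Choose $v$ and $\delta>0$ with $S^\theta_\psi(B^\circ)<v-2\delta$ and $v+2\delta<S^\theta_\varphi(B^\circ)$. For small $\eta$ and large $n$, we then have $np^+_\psi\le e^{-\theta\delta k}$, $np^-_\varphi\ge e^{\theta\delta k}$ and $\kappa\le e^{\theta\delta/2}$. This gives (4.1).

(c) Choose $M^\sigma_\psi(B^\circ)<\sigma_1<\sigma_2<\sigma_3<M^\sigma_\varphi(B^\circ)$, and put $u_k=\sigma_2\sqrt{2k^{-1}\log n}$. Then $u_k\to\infty$ uniformly in $k\le k_0$, while $m$ is bounded. For small $\eta$, every $B$ within $2\eta$ of $B^\circ$ has $\sigma\le\sigma_1$ on facet $\psi$, and $Q_\varphi(B)(\sigma>\sigma_3)\ge q>0$. Conditioning on the inputs and using normal tail bounds, we get

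$$p^+_\psi(k,u_k)\le n^{-\sigma_2^2/\sigma_1^2+o(1)},\qquad p^-_\varphi(k,u_k)\ge q^k\,n^{-\sigma_2^2/\sigma_3^2+o(1)}.$$

Since $k_0$, $\kappa^{k_0}$ and $q^{-k_0}$ are all $n^{o(1)}$, condition (4.1) holds. $\square$

### 4.5 Sharpness of the conditions

Neither growth condition in (A2) can be weakened, even if jittering is used. The tail condition in Theorem 4.3(a) is also necessary. One input variable is enough to show this.

**Theorem 4.4** *Let $d=1$, let $X$ be uniform, and let $m(x)=\delta x$ with $\delta>0$. Then $[t,1]$ is the only $A$-path and the only $M^m$-path, and $B^*=[1-\beta_0,1]$ is the only member of $\mathcal N_{\ell oc}(\beta_0)$.*

*(a) Let $n\alpha\le c\log n$, $\delta^2c\le1$ and $P_x=N(\delta x,(2-x)^2)$. Then both $\widehat B$ and $\widehat B_J$ converge in probability to $[0,\beta_0]$, the interval of length $\beta_0$ with the smallest average.*

*(b) Let $\gamma>1$, $\delta=1$ and $\liminf n\alpha/n^{1/\gamma}=0$. There is independent additive noise with $E|\varepsilon|^\gamma<\infty$ for which neither $\widehat B$ nor $\widehat B_J$ converges in probability to $B^*$.*

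*(c) Let $\alpha=1/n$, and take any independent additive noise that does not have tail rate $\infty$. Then, for some $\delta>0$, $\widehat B$ does not converge in probability to $B^*$.*

**Proof.** The opening assertions hold because $m$ is strictly increasing.

(a) Passing to subsequences, we may assume that $n\alpha/\log n\to c'\in[0,c]$. If $c'>0$, the function (3.2), with $c'$ in place of $c$, is strictly decreasing, and Theorem 4.2 applies. If $c'=0$, Theorem 4.3(c) applies, and $\sigma$ is strictly decreasing. In both cases the only path is $[0,1-t]$. This proves the claim for $\widehat B$.

Let $N$ be the number of observations in $\widehat B$, and $k$ the strip size. Both are nonrandom. A jittering move shifts a block of $N$ consecutive order statistics by $k$ places. Since the average strictly increases, the direction is never reversed. Shifts to the left total $o_P(n)$ places, because the left end of $\widehat B$ tends to zero.

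For shifts to the right, condition on the $X_i$ and fix a starting position. The first $l=\lceil\sqrt n\rceil$ comparisons use disjoint observations, so they are independent. In each, the gain in the sum is normal, with mean in $[0,k\delta]$ and variance at least $2k$. Each therefore fails with probability at least

$$1-\Phi\big(\delta\sqrt{k/2}\big)\ge n^{-1/4-o(1)},$$

where $\Phi$ is the standard normal distribution function. The probability that all $l$ succeed, from some starting position, is at most $n\exp(-n^{1/4-o(1)})$. So with probability tending to one the block moves right by at most $kl=o(n)$ places.

(b) Put $y_0=0$ and $n_0=1$. Choose $n_l\ge2^ln_{l-1}$ recursively so that

$$k_l=\lceil n_l\alpha_{n_l}\rceil\quad\text{and}\quad y_l=k_l(y_{l-1}+2)\quad\text{satisfy}\quad y_l^\gamma/n_l\le2^{-l}.$$

Let $\varepsilon$ equal $y_l$ with probability $1/n_l$ for each $l\ge1$, and zero otherwise. Then $E\varepsilon^\gamma\le1$. Centering $\varepsilon$ does not affect the algorithm, so we leave it uncentered.

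Let $n=n_l$. With probability tending to $(1-\beta_0)/(2e)$, exactly one observation has $\varepsilon\ge y_l$, and its input is below $(1-\beta_0)/2$. Any strip containing it has sum at least $y_l$. Any other strip has sum at most $k_l(y_{l-1}+1)<y_l$. So neither peeling nor jittering removes this observation.

(c) There are $\delta,r>0$ and $u_l\to\infty$ with $P(\varepsilon>u_l+\delta)\ge rP(\varepsilon>u_l)>0$. Take $n=\lceil1/P(\varepsilon>u_l)\rceil$. With probability at least $r(1-\beta_0)/(2e)+o(1)$, one observation has $\varepsilon>u_l+\delta$ and input below $(1-\beta_0)/2$, while all others have $\varepsilon\le u_l$. This observation has strictly the largest response, and it is never peeled. $\square$

## 5 Appendix

For a box $b$, write $I(b)=E[Y\mathbf 1\{X\in b\}]$ and $I_n(b)=n^{-1}\sum_iY_i\mathbf 1\{X_i\in b\}$.

**Proposition 5.1** *Under* **(A2)***, for each $C>0$,*

$$\sup_b\big(|I_n(b)-I(b)|+|F_n(b)-F(b)|\big)=o_P(\alpha),$$

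*where $b$ ranges over the boxes having a side of length at most $C\alpha$.*

**Proof.** Put $\nu=n\alpha$, so that $\nu/\log n\to\infty$. First let $Y$ be bounded and nonnegative. Each $b$ can be bracketed by two of the $O(n^{2d})$ boxes with corners on the grid of mesh $1/n$. These have measure $O(\alpha)$, and the bracketing error is $O(1/n)=o(\alpha)$. By Bernstein's inequality, a deviation of $\delta\alpha$ on one such box has probability at most $2e^{-c_\delta\nu}$, where $c_\delta>0$. This proves the claim for $F_n$ and, by taking positive and negative parts, for bounded $Y$.

In general, each $b$ lies in one of $O(1/\alpha)$ fixed coordinate slabs $\Sigma$ of width $2C\alpha$. The laws $P_x$ are uniformly integrable. So it remains to find, for each $\delta>0$, a large $K$ such that

$$P\Big(\max_\Sigma\sum_i|Y_i|\,\mathbf 1\{|Y_i|>K,\ X_i\in\Sigma\}>\delta\nu\Big)\to0.$$

Under (i), the moment generating function of one such sum at $\theta/2$ is at most $e^{\nu\epsilon_K}$, where $\epsilon_K\to0$ as $K\to\infty$. Markov's inequality and a union bound finish the proof.

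Under (ii), fix $a\in(1/\gamma,1)$. For large $K$, the terms with $K<|Y_i|\le\nu^a$ have total mean at most $\delta\nu/4$. By Chernoff's bound, their sum exceeds $\delta\nu/2$ with probability at most $\exp(-\delta\nu^{1-a}/12)$.

The expected number of larger terms in a slab is $O(\nu^{1-a\gamma})$, which is bounded by a negative power of $n$. So for a large fixed $L$, with probability tending to one, no slab contains more than $L$ of them. Finally, $\max_i|Y_i|=o_P(n^{1/\gamma})=o_P(\nu)$. $\square$

**Lemma 5.1** *Let $L$ have an everywhere finite moment generating function, let $r>0$, and let $u<e_r(L)$. There are $r'\in(0,r)$, an integer $k_1$ and a weak neighborhood $\mathcal U$ of $L$ such that*

$$P(Z_1+\dots+Z_k>ku)\ge e^{-kr'}$$

*for all $k\ge k_1$ and all independent $Z_i$ with laws in $\mathcal U$.*

**Proof.** Put $\Lambda^*(v)=\sup_{\theta\ge0}\big(\theta v-\log\int e^{\theta y}dL\big)$. This function is convex, vanishes up to the mean of $L$, and is at most $r$ at $e_r(L)$. Hence $\Lambda^*(v)<r$ for $v<e_r(L)$.

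For independent $Z_i\sim L$, Cramér's theorem (Dembo and Zeitouni, 1998, Corollary 2.2.19) states that

$$l^{-1}\log P(Z_1+\dots+Z_l\ge lv)\to-\Lambda^*(v).$$

Take $u<u'<v<e_r(L)$. There are then $l$, $r''\in(0,r)$ and $b>0$ with

$$P(Z_1+\dots+Z_l>lu')>e^{-lr''},\qquad P(Z_1>-b)>\tfrac12.$$

By the portmanteau theorem, both inequalities persist for independent variables with laws in some neighborhood $\mathcal U$ of $L$. Split $k$ terms into $\lfloor k/l\rfloor$ blocks and fewer than $l$ single terms. For large $k$, the sum exceeds $ku$ with probability at least $2^{-l}e^{-kr''}$. Any $r'\in(r'',r)$ will do. $\square$

**Lemma 5.2** *Let $\varepsilon$ be unbounded above with tail rate $\theta$, and let $G_k(s)=P(\varepsilon_1+\dots+\varepsilon_k>s)$.*

*(a) If $\theta=\infty$, then for all $\delta,C>0$ there is a $U$ such that $G_k(s+k\delta)\le e^{-Ck}G_k(s)$ for all $k\ge1$ and $s\ge kU$.*

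*(b) If $\theta<\infty$, then $k^{-1}\log\big(G_k(s+k\delta)/G_k(s)\big)\to-\theta\delta$ as $k\to\infty$ and $s/k\to\infty$, uniformly for $\delta$ in bounded subsets of $\mathbb R$.*

**Proof.** For a mesh $\omega>0$, put $Z_i=\lfloor\varepsilon_i/\omega\rfloor$, $q(z)=P(Z_1=z)$ and $\Gamma(v)=P(Z_1+\dots+Z_k>v)$. Then

$$\Gamma(s/\omega)\le G_k(s)\le\Gamma(s/\omega-k). \tag{5.1}$$

By monotonicity, the limit in (A4) also holds with weak inequalities in the two events. It follows that $q(z+1)/q(z)\to e^{-\theta\omega}$ as $z\to\infty$.

(a) Take $\omega=\delta/2$ and $\rho=e^{-C}/4$. Choose an integer $z_0$ with $q(z+1)\le\rho\,q(z)$ for all $z\ge z_0$. Let $v\ge kz_0$, and consider an integer vector $(z_1,\dots,z_k)$ with sum above $v+k$. It satisfies $\sum_i(z_i-z_0)^+\ge k$. So we can subtract a nonnegative integer vector with sum $k$ in such a way that every altered entry stays at least $z_0$.

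The resulting vector has sum above $v$, and its probability is at least $\rho^{-k}$ times that of the original. There are at most $4^k$ vectors that could have been subtracted. Hence $\Gamma(v+k)\le(4\rho)^k\Gamma(v)$. Take $v=s/\omega$ and use (5.1).

(b) Fix $\omega$, $W>0$ and a small $\tau>0$. Choose $z_0$ such that $\log(q(z+1)/q(z))$ is within $\tau\omega$ of $-\theta\omega$ for all $z\ge z_0$. Let $w\in[0,Wk]$ be an integer, and let $k$ and $v/k$ be large.

Take a vector with sum above $v$, and add $w$ to a largest entry. That entry is at least $z_0$, and the map is at most $k$-to-one. Therefore

$$\Gamma(v+w)\ge k^{-1}e^{-(\theta+\tau)\omega w}\,\Gamma(v).$$

Conversely, take a vector with sum above $v+w$, and put $l=\lceil\tau k\rceil$. Over its $l$ largest entries, $\sum(z_i-z_0)^+\ge l(v/k-z_0)\ge w$. So we can subtract a total of $w$ from these entries alone, as in part (a). Counting the possible subtracted vectors gives

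$$\Gamma(v+w)\le\binom kl\binom{w+l}le^{-(\theta-\tau)\omega w}\,\Gamma(v).$$

For fixed $W$, the product of the binomial coefficients is $\exp(O(k\tau\log(1/\tau)))$. Since $\tau$ is arbitrary,

$$\log\big(\Gamma(v+w)/\Gamma(v)\big)=-\theta\omega w+o(k),$$

uniformly in $w$. By (5.1), the ratio in part (b) has logarithm within $\theta\omega k+o(k)$ of $-\theta\delta k$, uniformly for bounded $\delta$ of either sign. Let $\omega\to0$. $\square$
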